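# PINNs and LWE: Conditional Lower Bounds on the Cost of Training from Exact Data at Random Collocation Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A priori error estimates for shallow Physics Informed Neural Networks (PINNs) need only polynomially many random collocation points in the dimension $d$, but they concern a global minimizer of the loss. We show that no efficient algorithm attains these estimates if the Learning With Errors problem (LWE) is hard. Our solutions are shallow sigmoid networks of unrestricted width with weights polynomial in $d$. The data carry no noise, and the domain is the cube, the ball, or a similar star-shaped domain. If LWE is exponentially hard, doing appreciably better than the zero function on the Poisson problem costs $2^{cd}$ operations, for any architecture and optimizer. If LWE is superpolynomially hard, the cost is superpolynomial for every efficiently computable differential operator of fixed order. The points may be uniformly distributed, or chosen adaptively and then perturbed at scale $d^{-2}$.

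## 1. Introduction

The claim that PINNs avoid the curse of dimensionality rests on two facts. A function in a Barron space can be approximated with few neurons, and the collocation loss has small Rademacher complexity. Hong et al. (2021) and Zerbinati (2022) turn these facts into a priori error estimates. The second paper closes by observing that nothing guarantees that the minimizer can be found. Greedy training moves the difficulty into a nonconvex search over neurons, see Xu and Xu (2024).

Learning theory gives reasons to expect an obstruction. Shamir (2018) proved lower bounds for gradient methods. For arbitrary algorithms and continuous inputs, Song et al. (2021) and Li et al. (2025) derive hardness for one hidden layer from lattice problems, but they add noise to the data. The noise matters: Song et al. also learn their noiseless periodic neuron in polynomial time. Noiseless hardness is known for Boolean inputs (Klivans and Sherstov, 2009) and for deeper networks (Daniely and Vardi, 2021; Chen et al., 2022).

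These results do not cover PINNs, for two reasons. The data of a boundary value problem can be evaluated to any precision. They also involve derivatives of the solution, and derivatives are a standard tool for identifying networks (Fornasier et al., 2021).

The purpose of this paper is to remove both difficulties. Consider shallow sigmoid solutions with polynomially bounded weights, noiseless data at random points, and a domain as in Assumption 3.1. We prove two lower bounds.

* If LWE is exponentially hard, the Poisson problem costs $2^{cd}$ operations (Theorem 4.3).
* If LWE is superpolynomially hard, the cost is superpolynomial even when all derivatives of the solution up to a fixed order are revealed. This covers every efficiently computable differential operator of that order (Theorem 4.4).

To our knowledge these are the first lower bounds against arbitrary algorithms for a Barron class with continuous inputs and exact data.

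The main new idea is to let the solution generate its own noise. It is an infinite sum of waves with secret frequencies and slowly decreasing amplitudes, in which the later waves hide the earlier ones. Differentiation multiplies a wave by its secret frequency, and we cancel this leak by adjusting the amplitudes of later waves.

Several tools are borrowed. Short keys and shifted LWE samples come from Applebaum et al. (2009), and Gaussian smoothing from Regev (2009) and Gupte et al. (2022). Rejection sampling is used as in Brennan et al. (2018), and moment matching is in the spirit of Diakonikolas et al. (2017).

Section 2 collects the facts about LWE. Section 3 describes the networks and the model of training. Section 4 proves the lower bounds.

## 2. Learning With Errors

We write $\mathsf e(t)=e^{2\pi it}$. The letter $U$ denotes a uniform angle in $[0,2\pi)$, independent at each occurrence. Distances between laws are in total variation. Algorithms are randomized and may use advice depending on the dimension, and their cost is the number of bit operations.

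Let $q$ be the least prime with $q\ge n^3$. An *LWE sample with key* $s\in\mathbb Z^n$ is a pair $(a,b)$, where $a$ is uniform in $\mathbb Z_q^n$ and
$$b=s\cdot a/q+\varepsilon \pmod 1,\qquad \varepsilon\sim N(0,n/q^2).$$
In a *null sample*, $b$ is uniform modulo 1 and independent of $a$. For an algorithm that receives independent samples, let $\alpha(s)$ be its acceptance probability with key $s$ minus its acceptance probability on null samples. Its *advantage* is $|\mathbb E\alpha(s)|$, with $s$ uniform in $\mathbb Z_q^n$.

**Assumption 2.1.** We use one of the following hypotheses.

* **(P)** For every $C$ and all large $n$, no algorithm of cost $n^C$ has advantage $n^{-C}$.
* **(E)** For some $c_0>0$ and all large $n$, no algorithm of cost $2^{c_0n}$ has advantage $2^{-c_0n}$.

Hypothesis (P) is standard in lattice cryptography and is supported by the worst-case reduction of Regev (2009). Hypothesis (E) agrees with the best known attacks, see Herold et al. (2018).

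We treat two regimes together, always with $d$ large.

* **Regime E.** We assume (E) and set $n=d$ and $T=2^{cd}$, with $c>0$ small.
* **Regime P.** We assume (P) and set $n=\lfloor d^{1/K}\rfloor$ and $T=d^C$. Here $C\ge12$ is a given integer, and the constant $K$ is chosen in Section 4.

A cost is *feasible* if it is $T^{O(1)}$, with an exponent independent of $d$ and $c$. In both regimes $T\ge d^{12}$ and $d^{O(1)}e^{-n/4}\le T^{-9}$. As is customary, reductions are described with real numbers. Carrying $T^{O(1)}$ bits suffices for all of them.

**Lemma 2.2.** *There is a law $\mathcal S$ on $\mathbb Z^n$, supported on one sphere with $0<|s|\le2n$, such that every feasible algorithm satisfies $\mathbb E_{s\sim\mathcal S}|\alpha(s)|\le T^{-7}$.*

*Proof.* Let $\mathcal S_0$ be the law of $N(0,nI)$ rounded to $\mathbb Z^n$. Take $n$ samples with a uniform key $t$, and let $\bar A$ have their vectors $a$ as columns. This matrix is invertible modulo $q$ with probability at least $1/2$. Rounding the numbers $qb$ gives $\bar B=\bar A^{\mathsf T}t+s$ with $s\sim\mathcal S_0$. The map
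$$a'=-\bar A^{-1}a,\qquad b'=b+a'\cdot\bar B/q$$
turns further samples into samples with key $s$, and it preserves null samples.

Run the given algorithm twice on transformed samples and twice on self-generated null samples. Call the output bits $X_1,X_2,X_1',X_2'$, and accept with probability
$$\tfrac12+\tfrac12(X_1-X_1')(X_2-X_2').$$
If $\bar A$ is singular, toss a coin. This feasible test has advantage at least $\frac14\mathbb E_{\mathcal S_0}\alpha(s)^2$. Hence $\mathbb E_{\mathcal S_0}\alpha^2\le T^{-15}$, provided $c$ is small in regime E.

By Markov's inequality, some value of $|s|^2$ in $[1,4n^2]$ has probability at least $1/(10n^2)$. Let $\mathcal S$ be $\mathcal S_0$ conditioned on that value, and apply Cauchy–Schwarz. ∎

From now on all keys lie in the support of $\mathcal S$.

**Lemma 2.3.** *Given a sample with key $s$, let $y=a/q+N(0,nq^{-2}I)$ modulo $\mathbb Z^n$. For integers $0\le l\le n$, the measure $\mathbb E[\mathsf e(lb);\,y\in dy]$ has density*
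$$\lambda_l\,\mathsf e(l\,s\cdot y)+O(e^{-n}),$$
*uniformly in $y$. The number $\lambda_l\in[\frac12,1]$ is the same for all keys, and $\lambda_0=1$.*

*Proof.* The Fourier coefficient at $k\in\mathbb Z^n$ equals $\exp(-2\pi^2n(l^2+|k|^2)/q^2)$ if $k\equiv ls \pmod q$, and vanishes otherwise. The term $k=ls$ gives $\lambda_l=e^{-O(1/n)}$. Since $|ls|\le q/2$, the other terms sum to at most $\sum_{k'\ne0}e^{-\pi^2n|k'|^2/2}\le e^{-n}$. ∎

We also need to find Gaussian noise inside a sum of random phases.

**Lemma 2.4.** *Let $G=16n^2d^4$. The sum of $G$ independent copies of $e^{iU}$ is within distance $2e^{-n}$ of $d^2Z+Y$. Here $Z$ is a standard Gaussian in $\mathbb R^2=\mathbb C$, and $Y$ is independent of $Z$ and feasible to sample.*

*Proof.* The sum of two copies has density
$$\frac1{\pi^2|z|\sqrt{4-|z|^2}}\ge\frac1{2\pi^2},\qquad |z|<2.$$
It is therefore a mixture that gives weight $1/(4n)$ to $N(0,I/n)$ conditioned on $|z|<2$. The other component can be sampled by rejection.

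Among $G/2$ pairs, the expected number of Gaussian components is $2nd^4$. By Chernoff's bound there are at least $nd^4$, except with probability $e^{-n}$. Removing the conditioning from the first $nd^4$ of them costs at most $nd^4e^{-2n}\le e^{-n}$. Their sum is then $d^2Z$, and $Y$ is the sum of the other pairs. ∎

## 3. Physics Informed Neural Networks

**Assumption 3.1.** The domain $\Omega\subset B(0,d)\subset\mathbb R^d$ is star-shaped with respect to every point of $B(0,1)$. Uniform points of $\Omega$, the gauge $\|x\|_\Omega$, and the outer normal $\nu$ at random boundary points can be computed to $p$ digits, with failure probability $2^{-p}$, at a cost polynomial in $d$ and $p$.

The unit ball and the cube $(-1,1)^d$ are examples. Note that $1\le x\cdot\nu(x)\le d$ almost everywhere on $\partial\Omega$.

With $\sigma(t)=1/(1+e^{-t})$, our solutions lie in the class
$$\mathbb B_d=\Big\{\sum_{j=1}^\infty a_j\sigma(w_j\cdot x+b_j):\ \sum_j|a_j|\le d^{11},\ |w_j|\le d^4\Big\}.$$
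This is contained in a Barron ball of polynomial radius, whose dictionary is polynomially bounded in $C^m$ for each fixed $m$. We have not optimized the exponents.

The class is statistically easy. For the Poisson problem with $u\in\mathbb B_d$, covering the inner parameters bounds the Rademacher complexity of the loss on $N$ points by $d^{O(1)}\sqrt{\log N/N}$. So polynomially many points give a small residual for any minimizer over $\mathbb B_d$. This is the type of estimate whose cost we study.

**Lemma 3.2.** *Fix $m$. There is a network $\mathsf c(t)=\sum_ja_j\sigma(t+b_j)$ with $O(d^5)$ neurons and $\sum|a_j|=O(d^4)$ such that*
$$|\mathsf c^{(k)}(t)-\cos^{(k)}(t)|\le e^{-d}\qquad(|t|\le13d^4,\ 0\le k\le m+2).$$

*Proof.* The function $\chi(t)=\sigma(t+\frac12)-\sigma(t-\frac12)$ has Fourier transform $\hat\chi(\xi)=2\pi\sin(\xi/2)/\sinh(\pi\xi)$. Poisson summation gives
$$\frac1d\sum_{j\in\mathbb Z}\chi(t-j/d)\,e^{ij/d}=\sum_{l\in\mathbb Z}\hat\chi(1+2\pi ld)\,e^{i(1+2\pi ld)t}.$$
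The terms with $l\ne0$, and their derivatives, sum to $O(e^{-2d})$. So do the terms with $|j|>14d^5$ on the stated interval, because $\chi^{(k)}(t)=O(e^{-|t|})$. Drop the latter terms, take real parts and divide by $\hat\chi(1)$. ∎

**Definition 3.3 (Solver).** A *solver of cost $T$* is any algorithm of cost $T$ that makes requests of the following kinds, each possibly depending on earlier answers:

1. a uniform point of $\Omega$;
2. a uniform point of $\partial\Omega$;
3. a uniform point in an axis-parallel cube of side $d^{-2}$ of its choice, contained in $\Omega$.

It receives the point and the *datum* there. For *Poisson data*, the datum is $f=-\Delta u$ in the interior and $g=u$ on the boundary. For *$m$-jet data*, it is $(\partial^\alpha u)_{|\alpha|\le m}$. At the end, the solver receives a new uniform point $x\in\Omega$ and returns a number $u_h(x)$.

Numbers are supplied to $p$ binary places, where $d\le p\le T$ is arbitrary. The last place is rounded at random without bias. For $p=T$ the solver has every digit that it has time to read, and this is what we mean by exact data.

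The definition includes PINNs of any architecture trained by any optimizer. It also includes residual-based refinement from a random pool of points (Lu et al., 2021).

Put $Px=d^2(x_1,\dots,x_n)$.

**Lemma 3.4.** *Consider a request with law $\mu$, an integer $1\le l\le n$, and $\zeta\in\mathbb R^n$. A feasible procedure turns samples with key $s$ into a pair $(x,w)$, with $w\in\mathbb C$ and $|w|\le2$, such that for all measurable $|\psi|\le1$,*
$$\mathbb E\,\psi(x)=\int\psi\,d\mu+O(T^{-9}),$$
$$\mathbb E[w\psi(x)]=\int\mathsf e\big(l\,s\cdot(Px+\zeta)\big)\psi(x)\,d\mu(x)+O(T^{-9}).$$
*On null samples the first identity still holds, and $\mathbb E[w\psi(x)]=0$.*

*Proof.* Take $y$ from Lemma 2.3 and put $w=\mathsf e(lb)/\lambda_l$. We construct a point with $Px\equiv y-\zeta$ modulo $\mathbb Z^n$. Suppose first that $y$ is exactly uniform.

For a request of the third kind, the congruence fixes the first $n$ coordinates of $x$ in the cube. Draw the others uniformly.

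For the first kind, draw $x'$ uniformly in $(1+1/d)\Omega$. Obtain $x$ by replacing the fractional part of $Px'$ with that of $y-\zeta$. This moves the point by at most $1/d$, and star-shapedness gives $\Omega+B(0,1/d)\subset(1+1/d)\Omega$. Hence $x$ has constant density on $\Omega$, and it lies in $\Omega$ with probability at least $1/e$. Repeat with fresh samples until it does.

For the second kind, repeat this until $\|x\|_\Omega>1-T^{-10}$. The point $\bar x=x/\|x\|_\Omega$ has surface density proportional to $\bar x\cdot\nu(\bar x)$. Accept and return $\bar x$ with probability $1/(\bar x\cdot\nu(\bar x))$. Passing from $x$ to $\bar x$ changes the phase by $O(n^2d^3T^{-10})=O(T^{-9})$.

Feasibly many attempts succeed except with probability $T^{-9}$. On failure, return $w=0$. The errors in Lemma 2.3 are uniform in $y$, so they remain $O(e^{-n})$ after conditioning on acceptance. For null samples, $w$ has mean zero given $x$. ∎

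## 4. Lower Bounds on the Cost of Training

We first show that a small signal in Gaussian noise can be simulated without its key, provided the key enters its low moments only through oscillating terms.

**Lemma 4.1.** *Let $r\le n$, $D\le d$ and $\epsilon\le1/(4D\sqrt n)$, and let $L$ and $\binom{D+r}{r}$ be feasible. Let $V_s(x)$ and $V_0$ be random vectors in $\mathbb R^D$ of length at most $\epsilon$. Suppose that for $1\le|\beta|\le r$,*
$$\mathbb E\,V_s(x)^\beta=\mathbb E\,V_0^\beta+\operatorname{Re}\sum_{k=1}^L\gamma_{\beta k}(x)\,\mathsf e\big(l_k\,s\cdot(Px+\zeta_k)\big),\tag{1}$$
$$|\mathbb E\,V_0^\beta|+2L\sup_{k,x}|\gamma_{\beta k}(x)|\le\epsilon^{|\beta|}.\tag{2}$$
*Here $l_k\in\{1,\dots,r\}$, $\zeta_k$, $\gamma_{\beta k}$ and $\mathbb EV_0^\beta$ are independent of $s$ and feasible to compute.*

*Then one feasible procedure answers a request with $(x,V_s(x)+Z)$ when fed samples with key $s$, and with $(x,V_0+Z)$ when fed null samples. In both cases $Z$ is an independent standard Gaussian, and the distance from the stated law is $O(\epsilon^{r+1}+T^{-9})$.*

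*Proof.* Choose $k$ uniformly, and obtain $(x,w)$ from Lemma 3.4 with $l_k$ and $\zeta_k$. Put $M_0=1$ and
$$M_\beta=\mathbb E\,V_0^\beta+L\operatorname{Re}[\gamma_{\beta k}(x)w].$$
By (2), $|M_\beta|\le\epsilon^{|\beta|}$. Draw $z$ from the standard Gaussian density $\phi$. If $|z|_\infty\le\sqrt n$, accept $(x,z)$ with probability
$$\frac12\sum_{|\beta|\le r}M_\beta\frac{H_\beta(z)}{\beta!},\tag{3}$$
where $H_\beta$ are the monic Hermite polynomials. If the pair is not accepted, start again.

The formula $H_j(t)=\mathbb E(t+iZ_1)^j$ gives $|H_\beta(z)|\le(2\sqrt n)^{|\beta|}$ on this box. The terms with $\beta\ne0$ in the sum therefore total at most $e^{2D\sqrt n\epsilon}-1<1$ in absolute value. So (3) is a probability.

Write $V=V_s(x)$ for LWE samples and $V=V_0$ for null samples. By (1) and Lemma 3.4, the measure accepted in one attempt is, up to $O(T^{-9})$,
$$\frac12\,\mathbf 1_{|z|_\infty\le\sqrt n}\ \phi(z)\sum_{|\beta|\le r}\mathbb E[V^\beta]\frac{H_\beta(z)}{\beta!}\,dz\,d\mu(x).$$
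Now $\phi(z-v)=\phi(z)\sum_\beta v^\beta H_\beta(z)/\beta!$, and the part of degree $j$ of this series has norm $|v|^j/\sqrt{j!}$ in $L^2(\phi)$. By Cauchy–Schwarz, removing the indicator costs $O(\sqrt De^{-n/4})$, and completing the series costs $O(\epsilon^{r+1})$. What results is one half of the law of $(x,V+Z)$. ∎

**The hard solution.** In regime E we use Poisson data and set
$$D=h=\Lambda=1,\qquad r=d,\qquad \Gamma=\{0\},\qquad v\equiv1.$$
In regime P we use $m$-jet data, with $m\ge1$ fixed, and set
$$h=5C,\qquad r=2h,\qquad \Gamma=\Big\{\omega\in\mathbb N_0^n:\sum_k\omega_k\le mr\Big\},\qquad v(z)=\big((iz)^\alpha\big)_{|\alpha|\le m}\in\mathbb C^D.$$
In this regime, call a quantity *moderate* if it is bounded by a power of $n$ depending only on $m$ and $C$. The integer $\Lambda$ will be moderate. We choose $K$ last, so that the finitely many moderate bounds below are at most $d^{1/4}$.

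The set $\Gamma$ is unisolvent for polynomials of degree $mr$. Its Lagrange basis is
$$\ell_\omega(z)=\binom{mr-\sum_kz_k}{mr-\sum_k\omega_k}\prod_k\binom{z_k}{\omega_k},$$
and the absolute sums of the coefficients of these polynomials are moderate.

A *wave* with amplitude $A$, carrier $\omega\in\Gamma$ and key $s$ is the function
$$A\,\mathsf c\big(2\pi(\Lambda\omega+s)\cdot Px\big).$$
We arrange waves in one sequence, divided into *blocks* $j=0,1,2,\dots$. Each block consists of $G=16n^2d^4$ consecutive *groups*. A group in block $j$ has one wave for each $(\omega,k)\in\Gamma\times\{1,\dots,h\}$, with initial amplitude $A_{\omega,k}=2^{-j}k$.

Draw the keys in order, independently from $\mathcal S$. In regime E the amplitudes never change. In regime P, when a wave with amplitude $A$ and carrier $\omega$ receives its key $s$, we correct the amplitudes of the *next* group. For each $\omega'\in\Gamma$ and $\rho=2,4,\dots,r$, we require
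$$\sum_{k=1}^hA_{\omega',k}^\rho\quad\text{to decrease by}\quad A^\rho\big[\ell_{\omega'}(\omega+s/\Lambda)-\ell_{\omega'}(\omega)\big].\tag{4}$$

This is possible. The map $(A_k)\mapsto(\sum_kA_k^\rho)_\rho$ has an invertible Vandermonde Jacobian at $(1,\dots,h)$. So it has a local inverse, on a neighbourhood depending only on $h$, with values satisfying $|A_k-k|\le\frac12$. Inductively, in the units $2^{-j}$ of the group being corrected, the amplitudes of the preceding group are at most $3h$. All the corrections (4) from that group then total at most a moderate number divided by $\Lambda$. A large moderate $\Lambda$ keeps them within the neighbourhood.

Let $u$ be the sum of all the waves. In both regimes a block has at most $16d^6$ waves, all amplitudes sum to at most $32d^6$, and $|\Lambda\omega+s|\le2d$. The inner weights thus have length at most $4\pi d^3$. Lemma 3.2 applies on $\overline\Omega$ and gives $u\in\mathbb B_d$.

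We normalize the data by known factors. In regime E, divide the interior datum by $4\pi^2d^4|s|^2$, which is the same for all keys. In regime P, divide $\partial^\alpha u$ by $(2\pi d^2\Lambda)^{|\alpha|}$, and discard the derivatives in $x_{n+1},\dots,x_d$, which vanish. A wave then contributes
$$A\operatorname{Re}\big[\mathsf e\big((\Lambda\omega+s)\cdot Px\big)\,v(\omega+s/\Lambda)\big]+O(Ad\,e^{-d})\tag{5}$$
to the datum. Its *ideal version* is $AX(\omega)$, where
$$X(z)=\operatorname{Re}[e^{iU}v(z)]$$
and $U$ is drawn afresh for every wave and every request.

Put $j_*=p+d$. The *null datum* is the sum of the ideal versions of all waves in blocks $0,\dots,j_*+2$, with their initial amplitudes. It is independent of the point.

**Proposition 4.2.** *Consider a feasible algorithm that makes at most $T+1$ requests. Its acceptance probabilities on the data of the random function $u$ and on null data differ by at most $T^{-4}$.*

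*Proof.* Let $t_*\le T^2$ be the number of waves in blocks $0,\dots,j_*$. For $0\le t\le t_*$, define an experiment $\mathcal H_t$ as follows. The first $t$ keys are drawn and their corrections are made. The first $t$ waves contribute their true data. The other waves in blocks up to $j_*+2$ contribute their ideal versions, with their current amplitudes. Thus $\mathcal H_0$ gives null data.

We compare $\mathcal H_{t-1}$ with $\mathcal H_t$. Condition on the first $t-1$ keys, and supply as advice all numbers determined by them. Let wave $t$ lie in block $j$, with amplitude $A$, carrier $\omega$ and key $s$. The amplitude $A$ does not depend on $s$.

*Step 1: extracting noise.* Block $j+2$ is ideal and uncorrected in both experiments. For each $\omega'\in\Gamma$, apply Lemma 2.4 to its $G$ waves with label $(\omega',1)$. Up to distance $O(T^{-9})$, the datum contains the independent summand
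$$2^{-j-2}d^2\sum_{\omega'\in\Gamma}\operatorname{Re}[Z_{\omega'}v(\omega')].$$
The sum has variance $\sum_{\omega'}|y\cdot v(\omega')|^2$ in a direction $y\in\mathbb R^D$, and this is at least $\theta^2|y|^2$. In regime E we take $\theta=1$. In regime P, Lagrange interpolation of the polynomial $y\cdot v$ shows that $1/\theta$ can be taken moderate. So the datum contains an independent summand $\varsigma Z$, with $\varsigma=2^{-j-2}d^2\theta$, and the rest of block $j+2$ is feasible to sample.

In the presence of $\varsigma Z$, dropping the error term of (5) for wave $t$ changes the law by $O(T^{-9})$.

*Step 2: the moments in regime E.* Put
$$V_s(x)=4d^{-2}\cos(2\pi s\cdot Px),\qquad V_0=4d^{-2}\cos U.$$
These are the true and ideal contributions of wave $t$, divided by $\varsigma$. The cosine coefficients of a power of $\cos$ are nonnegative and sum to one. Hence (1) and (2) hold with $L=d$, $l_k=k$, $\zeta_k=0$ and $\epsilon=12/d$.

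*Step 3: the moments in regime P.* Let $R_0$ and $R_s$ be the ideal contributions of the next group before and after the correction (4). With $\vartheta=2\pi(\Lambda\omega+s)\cdot Px$, put
$$\varsigma V_s(x)=A\operatorname{Re}[e^{i\vartheta}v(\omega+s/\Lambda)]+R_s,\qquad \varsigma V_0=AX(\omega)+R_0.$$

The joint cumulant $\kappa_\beta(z)$ of $X(z)$ is a polynomial in $z$ of degree at most $m|\beta|$, and it vanishes for odd $|\beta|$. For $|\beta|\le r$, interpolation gives
$$\kappa_\beta(\omega+s/\Lambda)-\kappa_\beta(\omega)=\sum_{\omega'}\big[\ell_{\omega'}(\omega+s/\Lambda)-\ell_{\omega'}(\omega)\big]\kappa_\beta(\omega').$$
The corresponding cumulant of an ideal group is $\sum_{\omega',k}A_{\omega',k}^{|\beta|}\kappa_\beta(\omega')$. By (4), the vectors $AX(\omega+s/\Lambda)+R_s$ and $AX(\omega)+R_0$ therefore have the same cumulants up to order $r$, and hence the same moments.

It follows that $\mathbb EV_s(x)^\beta$ is a trigonometric polynomial in $\vartheta$ whose mean is $\mathbb EV_0^\beta$:
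$$\mathbb E\,V_s(x)^\beta=\mathbb E\,V_0^\beta+\operatorname{Re}\sum_{l=1}^r\Pi_{\beta l}(s)\,e^{il\vartheta}.$$
By (4), the cumulants of $R_s$ up to order $r$ are polynomials in $s$. So each $\Pi_{\beta l}$ is a polynomial of bounded degree, with coefficients at most a moderate multiple of $d^{-2|\beta|}$.

On the integers $|s_k|\le2n$, discrete Fourier inversion writes $s_k$ as a combination of $4n+1$ exponentials $\mathsf e(s_k\eta)$, with coefficients at most $2n$. Substitute this into $\Pi_{\beta l}$ and use, for $\eta\in\mathbb R^n$,
$$\mathsf e(s\cdot\eta)\,e^{il\vartheta}=\mathsf e(l\Lambda\omega\cdot Px)\ \mathsf e\big(l\,s\cdot(Px+\eta/l)\big).$$
We obtain (1) with $L$ moderate. The left side of (2) is at most a moderate multiple of $d^{-2|\beta|}$, and $|V_s|$ and $|V_0|$ are at most moderate multiples of $d^{-2}$. So Lemma 4.1 again applies with $\epsilon=12/d$.

*Step 4: the reduction.* Up to the errors in Step 1, the datum is $\varsigma(V_s(x)+Z)$ plus a remainder in $\mathcal H_t$, and $\varsigma(V_0+Z)$ plus the same remainder in $\mathcal H_{t-1}$. Given $x$, this remainder is independent, does not involve $s$, and is feasible to sample.

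In both regimes $\epsilon^{r+1}\le T^{-9}$. By Lemma 4.1, one feasible procedure simulates $\mathcal H_t$ from samples with key $s$ and $\mathcal H_{t-1}$ from null samples, with error $O(T^{-9})$ per request. It handles requests one at a time, so they may be adaptive. By Lemma 2.2, the acceptance probabilities in the two experiments differ by at most $2T^{-7}$. Summing over $t$, those in $\mathcal H_0$ and $\mathcal H_{t_*}$ differ by at most $2T^{-5}$.

*Step 5: the true data.* Couple $\mathcal H_{t_*}$ with $u$ by using the same keys. The data differ only through blocks beyond $j_*$, hence by at most $d^{O(1)}2^{-p-d}$ in each entry. Random roundings of two numbers at distance $\delta$ can be coupled to agree except with probability $2^p\delta$. So all answers agree except with probability $Td^{O(1)}2^{-d}\le T^{-5}$. ∎

We can now state the main results. Expectations are over $u$, the run of the solver, and the final point $x$. The law of $u$ depends neither on the solver nor on the precision $p$.

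**Theorem 4.3.** *Assume (E) and Assumption 3.1. There is $c>0$ such that, for all large $d$, there is a random $u\in\mathbb B_d$ with $\mathbb E|u(x)|^2\ge1$ for which every solver of cost $T=2^{cd}$ with Poisson data satisfies*
$$\mathbb E|u(x)-u_h(x)|^2\ge(1-1/T)\,\mathbb E|u(x)|^2.\tag{6}$$
*The same inequality holds if the solver is asked to approximate $f=-\Delta u$ in place of $u$.*

The last statement shows that even the residual cannot be made small, by any trial function whose Laplacian can be evaluated within this cost.

**Theorem 4.4.** *Assume (P) and Assumption 3.1, and fix $m$ and $C$. For all large $d$ there is a random $u\in\mathbb B_d$ with $\mathbb E|u(x)|^2\ge1$ for which every solver of cost $T=d^C$ with $m$-jet data satisfies (6).*

*The same conclusion holds for solvers that receive the data of the problem*
$$\mathcal Lu=f\ \text{ in }\Omega,\qquad \mathcal Bu=g\ \text{ on }\partial\Omega,$$
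*whenever $\mathcal Lu(x)$ and $\mathcal Bu(x)$ are polynomial-time computable functions, linear or not, of $x$ and $(\partial^\alpha u(x))_{|\alpha|\le m}$.*

*Proof of both theorems.* In Theorem 4.4 we may increase $m$ and $C$ so as to be in regime P. Let $M=d^{11}\le T$, and let $\hat u$ be $u_h$ clipped to $[-M,M]$. Since $|u|\le M$, clipping does not increase the error.

Obtain the final point $x$ from one extra request of the first kind, and withhold its datum from the solver. Let $Y$ be the component of order zero of this normalized datum, so that $|Y|\le2M$. With true data, $|Y-u(x)|\le T^{-4}$, by Lemma 3.2 and $p\ge d$. With null data, $Y$ has mean zero, has second moment at least $G/2$, and is independent of $\hat u(x)$.

Apply Proposition 4.2 to the test that accepts with probability $\frac12+Y\hat u(x)/(4M^2)$. With true data, this gives $|\mathbb E\,u(x)\hat u(x)|\le5M^2T^{-4}\le5T^{-2}$. Therefore
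$$\mathbb E|u(x)-u_h(x)|^2\ge\mathbb E|u(x)|^2-10T^{-2}.$$
The test that accepts with probability $Y^2/(4M^2)$ shows that $\mathbb E|u(x)|^2\ge1$. This proves (6). In regime E, $Y$ is the rounded and normalized value of $f(x)$, so the same argument applies to $f$.

Finally, a solver that uses $f=\mathcal Lu$ and $g=\mathcal Bu$ can be simulated from $m$-jet data with polynomial overhead and exponentially small error. Apply the first part of Theorem 4.4 with a larger $C$. ∎

**Remark 4.5.** Step 5 is unchanged if the series for $u$ is stopped after block $p+d$. So for data supplied to $p$ places, both theorems hold with a finite shallow network of at most $d^{12}p$ neurons. For any polynomial precision fixed in advance, the hard solutions have polynomial width.

## 5. Conclusion

Under the LWE hypotheses, the global minimizer in a priori estimates for shallow PINNs cannot be replaced by the output of any efficient algorithm that uses random collocation points. For the Poisson problem, polynomially many points are enough statistically, while under (E) the work is exponential in the dimension.

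The results have definite limits. They are conditional, and they are worst-case statements about a class whose weights grow polynomially with $d$. They say nothing about weights bounded independently of $d$. For general operators we have proved only a superpolynomial bound.

The solver also sees the data only through point values, and it cannot place a point more accurately than $d^{-2}$. Exact grids and other precisely correlated designs are therefore not covered. Exactly placed queries are known to help in related learning problems (Chen et al., 2021; Diakonikolas et al., 2023; Liu, 2025). If LWE is hard, a polynomial-time training guarantee on $\mathbb B_d$ must use such a design, or some other access to the data beyond random collocation.
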